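# Sharp error bounds for feedback linearizable models of sampled plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictive control of feedback linearizable systems relies on a discrete-time normal form that a plant under zero-order hold generally lacks. We study the smallest error of this form when the basis functions and the output are free. We consider analytic plants that are feedback linearizable in continuous time with equal relative degrees $d\ge2$, well-conditioned outputs, and sampling periods $h$ that are small compared with $1/\ell$, where $\ell\ge d$ is the lag of the model. A plant-independent combination of output derivatives has relative error $O(h^{\lfloor(\ell-1)/(d-1)\rfloor})$. For generic plants this exponent is optimal at every lag. A single-input plant either has locally exactly linearizable sampled models or an error of order at least $h^{(2d+3)(\ell-1)}$, which is attained for $d=2$. For the fully actuated double pendulum, away from aligned links, the optimal exponent is $2\ell-3$.

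## 1. Introduction

The fundamental lemma of Willems et al. (2005) describes all trajectories of a controllable linear system through one experiment. Alsalti et al. (2023b) extended it to feedback linearizable systems, and Alsalti et al. (2023a) built a predictive controller on this extension. For equal relative degrees, and after a time shift of the output, both works use the normal form

$$z_{k+1}=\Phi(u_k,z_{k-\ell+1},\dots,z_k)+\epsilon_k .\tag{1}$$

Here $\Phi$ is a combination of basis functions, and past inputs do not appear. The stability guarantee requires a sufficiently small bound on $\epsilon_k$. The method is illustrated on the Euler model of a double pendulum.

For a physical plant, part of $\epsilon_k$ cannot be removed by any choice of basis functions. Even for $\ddot y=u$ with $z=y$, an alternating input can keep all output samples at zero. The residual is then comparable to the effect of the input, for every $\ell$ and every small sampling period. This is a consequence of sampling zeros (Åström et al., 1984; Yuz and Goodwin, 2005).

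Outputs that depend on the sampling period can reduce this effect, an idea due to Monaco and Normand-Cyrot (1988); see also Barbot et al. (1996). However, sampling can destroy feedback linearizability altogether (Grizzle, 1986), and its preservation is highly nongeneric (Arapostathis et al., 1989). Multirate inputs restore it (Grizzle and Kokotović, 1988), but leave the time-invariant class (1). Jindal et al. (2023) and Shreyas et al. (2024) construct feedback linearizable discretizations. To our knowledge, the best accuracy attainable within (1) has not been determined.

We make four contributions. First, we give a plant-independent output whose residual decays geometrically with the lag (Theorem 1). Second, we prove that for generic plants no well-conditioned output has a better order in the sampling period, even one designed from the exact model (Theorem 2). Third, for single-input plants we bound the attainable order in terms of the dimension and the lag, unless linearization is exact (Theorem 3). Fourth, we treat fully actuated mechanical systems, which are not generic (Theorem 4). Throughout, plants are analytic with equal relative degrees, and sampling is fast.

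## 2. Preliminaries

### 2.1 Notation

The maximum norm is $|\cdot|$, and $h$ is the sampling period. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, may depend on the plant and on the set $\Omega$ and number $K$ introduced below, but not on $h$ or $\ell$. We always take $h\le c$.

### 2.2 The sampled plant

Consider

$$y^{(d)}=f(x,u),\qquad x=(y,\dot y,\dots,y^{(d-1)})\in\mathbb R^n,\tag{2}$$

with $y,u\in\mathbb R^m$, $d\ge2$ and $n=md$. Put $v=f(x,u)$. We assume that $(x,u)\mapsto(x,v)$ is an analytic diffeomorphism onto a neighborhood of a compact box $\Omega=\mathcal X\times\mathcal V$ with nonempty interior.

While $u$ is held constant,

$$y^{(d+1)}=G(x,v),\qquad G=\partial_xf\,\dot x .$$

Let $\phi_t$ be the flow of this equation, and let $F(x,v)$ be the $x$-part of $\phi_h(x,v)$. A *trajectory* is a sequence $x_{k+1}=F(x_k,v_k)$ with states in $\mathcal X$ and $v_k=f(x_k,u_k)\in\mathcal V$.

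We use the B-spline coefficients of de Boor and Fix (1973) as coordinates. With $\sigma_j$ the elementary symmetric polynomials, set

$$\xi_i=\sum_{j=0}^{d-1}\frac{(d-j)!}{d!}\,\sigma_j(i-d,\dots,i-1)\,h^jy^{(j)},\qquad i=1,\dots,d.$$

Define $A$ and $B$ by $Bv=(0,\dots,0,v)$ and

$$(A\xi)_i=\xi_{i+1}\quad(i<d),\qquad (A\xi)_d=-\sum_{j=0}^{d-1}(-1)^{d-j}\binom dj\xi_{j+1}.$$

Both $A$ and $[B\ \cdots\ A^{d-1}B]$ are invertible.

**Lemma 1.** *We have $\xi=T\operatorname{diag}(I,hI,\dots,h^{d-1}I)\,x$ with a constant invertible $T$, and*

$$\xi^+=A\xi+h^dBv+h^{d+1}R(x,v,h),\tag{3}$$

$$R_i=\int_0^1\pi_i(\tau)\,G(\phi_{h\tau}(x,v))\,d\tau,\qquad \pi_i(\tau)=\frac1{d!}\prod_{l=i+1-d}^{i}(l-\tau).$$

*The numbers $\rho_i=\int_0^1\pi_i$ are nonzero.*

**Proof.** Let $P_s$ be the Taylor polynomial of degree $d$ of $y$ at time $s$. Let $\hat P_s$ be its polar form, the symmetric multi-affine function of $d$ variables with $\hat P_s(t,\dots,t)=P_s(t)$ (Ramshaw, 1989). Then $\xi_i=\hat P_0((i-d)h,\dots,(i-1)h)$, where $y^{(d)}$ drops out because one argument is zero. Define $\xi_{d+1}$ by the same formula.

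The monomial $t^j$ contributes to $\xi_i$ a polynomial in $i$ with leading term $(hi)^j$. Hence $T$ is invertible, and the $d$-th difference of $\xi_1,\dots,\xi_{d+1}$ is $h^dv$. Now evaluate the polar form of

$$P_h(t)-P_0(t)=\frac1{d!}\int_0^h(t-s)^d\,y^{(d+1)}(s)\,ds$$

at $((i+1-d)h,\dots,ih)$ to obtain (3). Finally, $\pi_i$ has no zero in $(0,1)$. ∎

For two trajectories we write $e=h^{-d}(\xi'-\xi)$ and $\nu=v'-v$, and we call $|e|$ the *scaled distance*. The $i$-th block of $e$ at time $k$ is $e_i(k)$. Lemma 1 gives $|x'-x|\le Ch|e|$ and

$$e^+=Ae+B\nu+h\,\Delta R,\qquad |\Delta R|\le C\min\{1,\ |\nu|+h|e|\}.\tag{4}$$

### 2.3 The error of the normal form

An output is a map $\lambda:\mathcal X\to\mathbb R^m$, which may depend arbitrarily on $h$ and on the plant. We write $z_k=\lambda(x_k)$. Some normalization is necessary, since a constant output satisfies (1) exactly.

**Definition 1.** An output is *admissible* with constant $K$ if the following hold along trajectories.

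- (A1) $|\lambda(x')-\lambda(x)|\le Kh^d|e|$.
- (A2) $|\lambda(F(x,v'))-\lambda(F(x,v))|\ge h^d|v'-v|/K$.
- (A3) If $z_k=z_k'$ for $0\le k\le d-1$, then $|e(0)|\le K\max_{0\le k\le d-2}|u_k'-u_k|$.

These conditions say that the output is Lipschitz, responds to the input in one step, and observes the state. Each is scaled by $h^d$, the one-step gain from $u$ to $y$. We fix $K$ sufficiently large.

**Definition 2.** The *relative error* at lag $\ell\ge d$ is

$$E_\ell(\lambda)=h^{-d}\inf_\Phi\ \sup\,|z_\ell-\Phi(u_{\ell-1},z_0,\dots,z_{\ell-1})|,$$

where $\Phi$ ranges over all functions and the supremum is over all trajectories. Its infimum over admissible outputs is $E_\ell$.

We write $E_\ell\asymp h^j$ if $c^\ell h^j\le E_\ell\le C^\ell h^j$ whenever $\ell h\le c$.

## 3. Accuracy of feedback linearizable models

Throughout this section, $J=\lfloor(\ell-1)/(d-1)\rfloor$.

### 3.1 A plant-independent output

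For $d=2$ and $d=3$, the coordinate $\xi_d$ equals $y+\frac h2\dot y$ and $y+h\dot y+\frac{h^2}3\ddot y$, respectively. It requires measurements of $x$, but no knowledge of $f$.

**Theorem 1.** *The output $\lambda=\xi_d$ is admissible, and*

$$E_\ell(\lambda)\le C(Ch)^J\qquad\text{for all }\ell\ge d.$$

*The bound is achieved by a function $\Phi$ whose Lipschitz constant is independent of $h$ and $\ell$. The same holds for $\lambda=\xi_d+h^d\psi$ if $\psi$ is bounded and Lipschitz uniformly in $h$, with constants depending on these bounds.*

**Proof.** We have $h^{-d}(z'-z)=e_d+O(h|e|)$. This gives (A1), and together with (4) it gives (A2).

Take two trajectories and put $\zeta=h^{-d}\max_{k<\ell}|z_k'-z_k|$. Up to time $\ell-1$ we have $|e_d(k)|\le\zeta+Ch|e(k)|$. The last block row of (4) then yields

$$|\nu_k|+|e(k+1)|\le C(|e(k)|+\zeta).$$

By the other rows, $e_i(k+d-1)$ equals $e_d(k+i-1)$ plus at most $d-1$ blocks of terms $h\Delta R$. Therefore

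$$|e(k+d-1)|\le C\zeta+Ch|e(k)|.\tag{5}$$

Since $\psi$ and $R$ are bounded, the same identity gives $|e(d-1)|\le\zeta+C$. Solving (4) backward, with $\mathcal V$ bounded, gives $|e(0)|\le C(1+\zeta)$. Iterating (5), we obtain $|e(\ell-1)|\le C\zeta+C(Ch)^J$.

Since $|\nu|\le C(|u'-u|+h|e|)$, one more step gives

$$|z_\ell'-z_\ell|\le Ch^d\big(|e(\ell-1)|+|u_{\ell-1}'-u_{\ell-1}|\big).\tag{6}$$

Writing $w=(u_{\ell-1},z_0,\dots,z_{\ell-1})$, we conclude that

$$|z_\ell'-z_\ell|\le C_1|w'-w|+Ch^d(Ch)^J.$$

Following McShane (1934), define $\Phi(w)$ componentwise as the infimum of $z_\ell'+C_1|w'-w|$ over all trajectories. This function has the stated properties.

For (A3), take $\ell=d$ and $\zeta=0$. Solving (4) backward and using (5) gives $|e(0)|\le C\max_k|u_k'-u_k|+Ch|e(0)|$. ∎

For later use, note from this proof that trajectories with equal outputs up to time $\ell-1$ satisfy $|e(0)|\le C$. Moreover, by (6), $E_\ell(\lambda)\le C\sup|e(\ell-1)|$ over such pairs.

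### 3.2 A matching lower bound

We now construct trajectories that have equal outputs but remain apart.

**Lemma 2.** *Let $\lambda$ be admissible, let $(x,v)$ lie in a fixed compact subset of the interior of $\Omega$, and let $x'$ be at scaled distance $|e|\le c$ from $x$.*

*(i) There is $v'$ with $\lambda(F(x',v'))=\lambda(F(x,v))$ and $|\nu|+|e^+|\le C|e|$.*

*(ii) If $x,x'$ are the states at time $\ell-1$ of two trajectories with equal outputs at times $0,\dots,\ell-1$, then $E_\ell(\lambda)\ge c|e|$.*

**Proof.** The map $v'\mapsto h^{-d}\lambda(F(x',v'))$ is continuous and satisfies (A2). By invariance of domain, the image of a ball of radius $\varrho$ around $v$ contains the open ball of radius $\varrho/K$ around the image of $v$. By (A1) and (4), the desired value is within $C|e|$ of that center. This proves (i). We call such a step *matched*.

For (ii), append $d-1$ matched steps. Before each, the last $\ell$ outputs agree. Applying $u_k$ instead of $u_k'$ to the second trajectory would thus give an output within $2h^dE_\ell(\lambda)$ of $z_{k+1}=z_{k+1}'$. By (A2), $|u_k'-u_k|\le CE_\ell(\lambda)$. Now apply (A3). ∎

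**Assumption 1.** There is an interior point $x^*$ of $\mathcal X$ such that $v\mapsto\partial_vG(x^*,v)\eta$ is nonconstant for every $\eta\ne0$.

**Remark 1.** For $f=f_0(x)+f_1(x)u$, the part of $G$ that is quadratic in $v$ is $(\partial_{y^{(d-1)}}f_1[v])f_1^{-1}v$. Assumption 1 asks that its symmetric bilinear map have trivial kernel. This holds outside a proper algebraic set of values of $\partial_{y^{(d-1)}}f_1(x^*)$, which is the sense in which we call it generic. For $m=1$, it says that the input gain depends on $y^{(d-1)}$.

**Theorem 2.** *Under Assumption 1, $E_\ell\asymp h^{\lfloor(\ell-1)/(d-1)\rfloor}$ for all $\ell\ge d$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, fix an admissible output and put $\Gamma(v)=\partial_vG(x^*,v)$. Since $\mathbb R^m$ is finite-dimensional, there is a finite set $\mathcal V_0$ in the interior of $\mathcal V$ such that

$$\max_{\tilde v\in\mathcal V_0}|(\Gamma(\tilde v)-\Gamma(v))\eta|\ge c|\eta|\qquad\text{for all }v\in\mathcal V_0,\ \eta\in\mathbb R^m.\tag{7}$$

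*Separation over one block.* We claim that if $\omega=h+|x_0-x^*|+|e(0)|$ is sufficiently small, then some word $v_0,\dots,v_{d-2}$ in $\mathcal V_0$ has matched steps with

$$|e(d-1)|\ge ch|e(0)|.\tag{8}$$

Let $e(0)\neq0$, and suppose that every word gives $|e(d-1)|\le\gamma h|e(0)|$, where $\gamma\le1$. Then, by (4),

$$A^{d-1}e(0)+\sum_{k=0}^{d-2}A^{d-2-k}B\nu_k=O(h|e(0)|).$$

The matrix acting on $(\nu_k)$ is injective. Hence the sequences $(\nu_k)$ belonging to any two words differ by $O(h|e(0)|)$. Fix a word. Since $A$ is invertible, $|\nu_{k^*}|\ge c|e(0)|$ for some $k^*$.

The first $d-1$ block rows of (4) give

$$e_1(d-1)=e_d(0)+h\sum_{k=0}^{d-2}\rho_{d-1-k}\,\Gamma(v_k)\nu_k+O(h\omega|e(0)|).$$

Change only the letter $v_{k^*}$, choosing its replacement by (7) with $\eta=\nu_{k^*}$. For small $\omega$, the right-hand side changes by at least $ch|e(0)|$. Thus $2\gamma\ge c$, which proves (8).

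*Iteration.* Start at time $-1$ with $x_{-1}=x^*$ and $e(-1)=(0,\dots,0,\eta)$, where $|\eta|=\delta$, and use only matched steps. The outputs agree from time $0$ on. For $0\le k\le d-2$,

$$e_{d-1-k}(k)=\eta+O(h\delta).$$

In particular, $|e(k_0)|\ge\delta/2$ at $k_0=\ell-1-J(d-1)$.

Choose $\delta=c_0^\ell$ with $c_0$ small. By Lemma 2(i), all scaled distances up to time $\ell-1$ remain small. The states remain near $x^*$ because $\ell h\le c$. We may therefore apply (8) $J$ times, obtaining $|e(\ell-1)|\ge(ch)^J\delta/2$. Lemma 2(ii) completes the proof. ∎

**Remark 2.** For an admissible output, no basis functions give a uniform residual bound below $h^dE_\ell$ in (1). Conversely, the function $\Phi$ of Theorem 1 is continuous. Polynomial basis functions therefore come arbitrarily close to its bound.

### 3.3 Tools for nongeneric plants

Without Assumption 1, a higher order may be attainable. It is governed by the states that can be merged with $x$ in one step,

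$$\mathcal M(x,v)=\{\tilde x:\ F(\tilde x,\tilde v)=F(x,v)\text{ for some }\tilde v\}.$$

Here $\tilde x$ is the solution near $x$, and points slightly outside $\Omega$ are allowed. Linearizing (3) shows that the scaled derivative of $\tilde x$ with respect to $\tilde v$ is

$$-A^{-1}B+O(h)=((-1)^dI,0,\dots,0)+O(h).$$

Thus $\mathcal M(x,v)$ is a graph over $\xi_1$, with tangent spaces

$$(d\xi_2,\dots,d\xi_d)=\Theta(\tilde x,\tilde v,h)\,d\xi_1,\qquad \Theta=\sum_{j\ge1}h^j\Theta_j,$$

and $\Theta$ is analytic. Define the *index* $p$ of the plant as the least $j$ for which $\Theta_j$ depends on $v$. If there is none, set $p=\infty$.

**Lemma 3.** *Let $p<\infty$. Suppose that, at an interior point $x^*$, the map $v\mapsto\Theta_p(x^*,v)\eta$ is nonconstant for every $\eta\ne0$. If $\omega=h+|x-x^*|+|e|$ is sufficiently small, then for every admissible output some matched step satisfies $|e^+|\ge ch^p|e|$. Consequently, $E_\ell\ge c^\ell h^{p(\ell-1)}$ for $\ell h\le c$.*

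**Proof.** Choose $\mathcal V_0$ so that (7) holds for $\Gamma=\Theta_p(x^*,\cdot)$. Let $e\neq0$, and suppose that $|e^+|\le\gamma h^p|e|$ for all $v\in\mathcal V_0$, with $\gamma\le1$. Taking $\tilde v=v'$ shows that $x'$ is within scaled distance $C\gamma h^p|e|$ of each graph $\mathcal M(x,v)$. These graphs have slope $O(h)$. Hence $\eta=e_1$ satisfies $|e|\le2|\eta|$, and the points of the graphs above $\eta$ are within $C\gamma h^p|\eta|$ of each other.

Choose $v,\tilde v$ by (7). Let $g(\tau)$ be the scaled difference of their graphs above $\tau\eta$. Then $g(0)=0$. Since $\Theta_1,\dots,\Theta_{p-1}$ do not depend on $v$,

$$g'(\tau)=h^p\big[(\Gamma(\tilde v)-\Gamma(v))\eta+O(\omega|\eta|)\big]+O(h|g|).$$

Thus $|g(1)|\ge ch^p|\eta|$, and so $\gamma\ge c$. For the last assertion, apply this $\ell-1$ times to the pair at time $0$ constructed in Theorem 2. ∎

For $d=2$ we also need refined upper bounds. Take $\lambda=\xi_2+h^2\psi$, where $\psi=\sum_{j\ge1}h^{j-1}\psi_j(x)$ is a finite sum of smooth functions. Since $y=(\xi_1+\xi_2)/2$ and $\dot y=(\xi_2-\xi_1)/h$, we have $d\lambda=\mu\,d\xi_1$ along $\mathcal M$, where

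$$\mu=\Theta+h\,\partial_{\dot y}\psi\,(\Theta-I)+\tfrac12h^2\partial_y\psi\,(\Theta+I).\tag{9}$$

The coefficient of $h^j$ is $\Theta_j-\partial_{\dot y}\psi_j$ plus terms involving only lower indices.

**Lemma 4.** *For this output, let two trajectories have equal outputs at two consecutive times. Then $e_2=O(h|e_1|)$ at both times, and*

$$e_1^+=-U\int_0^1\mu(x_\tau,v_\tau,h)\,Q_\tau\,d\tau\;e_1,$$

*where $U,Q_\tau=I+O(h)$, $v_\tau\in\mathcal V$ and $x_\tau=x+O(h)$.*

**Proof.** The first assertion follows from $0=e_2+O(h|e|)$. The last row of (4) then gives $\nu=e_1+O(h|e_1|)$. Put $v_\tau=v+\tau\nu$, and let $x_\tau$ be the corresponding path in $\mathcal M(x,v)$, with endpoint $\hat x$. Its first block has scaled velocity $Q_\tau e_1$. Hence

$$\lambda(\hat x)-\lambda(x)=h^2\int_0^1\mu\,Q_\tau\,d\tau\;e_1 .$$

The same value $v'$ takes $\hat x$ and $x'$ to the two next states. Their scaled difference is therefore $A^{-1}e^++O(h|e^+|)$, whose second block is $e_1^++O(h|e_1^+|)$. Thus $\lambda(x')-\lambda(\hat x)=h^2U^{-1}e_1^+$. The two output differences sum to zero. ∎

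### 3.4 Single-input plants

The next lemma shows that involutivity to a fixed finite order forces exact involutivity.

**Lemma 5.** *Let $X_t$ be an analytic family of vector fields in dimension $N\ge3$, with $X_t,\partial_tX_t,\dots,\partial_t^{N-1}X_t$ pointwise independent. Suppose that*

$$[X_s,X_t]=a(s,t)(X_s-X_t)+O(|s-t|^{2N+5}),\tag{10}$$

*where $a(s,t)=a(t,s)$ is an analytic family of functions. Then $[X_s,X_t]\in\operatorname{span}(X_s,X_t)$.*

**Proof.** Fix a point, at which all expressions below are evaluated. Let $L$ be the monic linear differential operator of order $N$ whose kernel is spanned by the components of $t\mapsto X_t$. A subscript indicates the variable on which it acts. Since $[X_s,X_t]=DX_t\,X_s-DX_s\,X_t$,

$$L_sL_t[X_s,X_t]=0.\tag{11}$$

Write $O_j$ for terms of total degree at least $j$ in the time variables. The origin of time is arbitrary.

*Step 1: $\partial_sL_ta(s,t)=0$ when $s=t$.* The Jacobi identity and (10) give

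$$W(r,s,t)X_r+W(s,t,r)X_s+W(t,r,s)X_t=O_{2N+5},$$

where

$$W(r,s,t)=X_t(a(r,s))-X_s(a(r,t))+a(s,t)\big(a(r,s)-a(r,t)\big).$$

Take the wedge product with $X_s\wedge(X_t-X_s)/(t-s)$. The factor multiplying $W(r,s,t)$ becomes $(r-s)(r-t)$ times a nonvanishing trivector. Hence $W=O_{2N+3}$.

Put $\kappa(s,t)=L_ta(s,t)$. For a function $g$ of one variable, define

$$\mathcal Bg=L_sL_t\big[a(s,t)(g(s)-g(t))\big]=L_s[\kappa(s,t)g(s)]-L_t[\kappa(t,s)g(t)].$$

The operator $L_sL_t$ annihilates the first two terms of $W$, so $\mathcal B\,a(r,\cdot)=O_3$. By (10) and (11), $\mathcal Bg=O_5$ whenever $Lg=0$. Subtract from $a(r,\cdot)$ the element of $\ker L$ with the same $(N-1)$-jet at zero. The result $g_r$ satisfies

$$g_r(t)=O(t^N),\qquad Lg_r=\kappa(r,\cdot),\qquad \mathcal Bg_r=O_3.$$

At $s=0$, the last relation reads

$$L_t[\kappa(t,0)g_r(t)]=\kappa(0,t)\kappa(r,0)+O_3.\tag{12}$$

Write $\kappa(s,t)=\kappa_0+\kappa_1s+\kappa_2t+O_2$. At $r=0$, the coefficient of $t$ in (12) gives $(N+1)\kappa_0\kappa_1=0$. If $\kappa_0=0$, the terms of degree two give

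$$(N+1)\kappa_1^2\,rt+\tfrac12(N+2)\kappa_1\kappa_2\,t^2=\kappa_1\kappa_2\,rt.$$

In either case $\kappa_1=0$.

*Step 2: correction of $a$.* Let $g(s,\cdot)\in\ker L$ have the same $(N-1)$-jet at $t=s$ as $\partial_sa(s,\cdot)$. By Step 1, the $N$-jets also agree. Set

$$\alpha(s,t)=a(t,t)+\int_t^sg(\tau,t)\,d\tau,\qquad b=a-\alpha=O(|s-t|^{N+2}).$$

Then $L_t\alpha$ is independent of $s$. By (11), the vector

$$\begin{aligned}Y(s,t)&=[X_s,X_t]-\alpha(s,t)X_s+\alpha(t,s)X_t\\&=b(s,t)X_s-b(t,s)X_t+O(|s-t|^{2N+5})\end{aligned}$$

therefore satisfies $L_sL_tY=0$. In particular, $\partial_s^N\partial_t^N$ annihilates the lowest homogeneous part of each scalar component of $Y$.

*Step 3: $Y=0$.* Suppose that $b$ vanishes along the diagonal to exact order $j<2N$. Place the origin where its leading coefficient is nonzero. The integer $i=2N+1-j$ lies between $2$ and $N-1$, so some linear functional maps $X_t$ to $t^i+O(t^{i+1})$. The lowest part of the corresponding component of $Y$ is a nonzero multiple of

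$$(s-t)^js^i-(t-s)^jt^i.$$

Its coefficient of $s^{N+1}t^N$ is $(-1)^N\binom{j+1}{N+1}\ne0$, contradicting Step 2.

Thus $Y=O(|s-t|^{2N})$. Since $\partial_s^N\partial_t^N(s-t)^j\ne0$ for every $j\ge2N$, the vector $Y$ cannot vanish to finite order along the diagonal. By analyticity, $Y=0$. ∎

**Theorem 3.** *Let $m=1$, so that $n=d$.*

*(i) If $p=\infty$, then near each point of $\Omega$ the sampled plant is exactly feedback linearizable for all small $h$.*

*(ii) Otherwise $p\le2n+3$, and $E_\ell\ge c^\ell h^{p(\ell-1)}$ for $\ell h\le c$.*

*(iii) If $n=2$ and $p<\infty$, then $p\in\{1,3,5,7\}$ and $E_\ell\asymp h^{p(\ell-1)}$. The plant $\ddot y=y^2+u$ has $p=7$.*

**Proof.** In the coordinates $(x,u)$, put $X_t=\phi_t^*\partial_u$ and $N=n+1$. Then $X_h=\partial_u+k\cdot\partial_x$, where $k$ is tangent to $\mathcal M$:

$$k=\gamma\operatorname{diag}(h^n,\dots,h)\,T^{-1}(1,\Theta),$$

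with $\gamma$ analytic and nonvanishing. The component of $k$ along $y^{(j)}$ is $\partial_uf\,(-h)^{n-j}/(n-j)!$ to leading order. This gives the independence required in Lemma 5.

We have $[X_0,X_h]=\partial_uk$ and $X_0-X_h=-k$. Let $k_n$ be the last component of $k$, and put $a=-\partial_uk_n/k_n$, which is analytic. If $\partial_v\Theta=O(h^j)$, then

$$[X_0,X_h]=a(X_0-X_h)+O(h^{j+2}).\tag{13}$$

Indeed, the last component of the remainder vanishes, and the others carry a factor $h^2$. Pull (13) back by $\phi_s$, with $h=t-s$, and replace the coefficient by its symmetrization in $s,t$. The remainder is now antisymmetric, so it vanishes to odd order along the diagonal. For even $j$, its order thus improves to $j+3$.

If $p\ge2n+4$, this yields (10). By Lemma 5, $\partial_uk$ is parallel to $k$, so $p=\infty$. If $p$ is finite, analyticity provides a point $x^*$ as in Lemma 3. This proves (ii).

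For (i), the same computation shows that $[X_s,X_t]\in\operatorname{span}(X_s,X_t)$. Hence $X_0,X_{-h},\dots,X_{-(n-1)h}$ span an involutive distribution of codimension one. Divided differences extend it analytically to $h=0$. It therefore has a first integral $\chi$, with $d\chi\ne0$, on a neighborhood independent of $h$.

The function $\chi_i=\chi\circ\phi_{ih}$ is annihilated by $X_{jh}$ for $i-n<j\le i$, but not by $X_{(i+1)h}$. Thus $\chi_0,\dots,\chi_n$ are independent, and the first $n$ depend only on $x$. These are Brunovský coordinates with new input $\chi_n$.

For (iii), note that when $n=2$, a relation (13) with any analytic $a$ conversely implies $\partial_v\Theta=O(h^j)$. The parity argument then shows that $p$ is odd. By (9), we can choose $\psi_1,\dots,\psi_{p-1}$ successively, by integration in $\dot y$, so that $\mu=O(h^p)$. Lemma 4 and (6) give the upper bound.

Finally, let $\ddot y=y^2+u$. By scaling, $\Theta_j$ is a polynomial of weighted degree $j$ in $(y,\dot y,v)$, with weights $(2,3,4)$. It cannot involve $v$ for $j=1,3,5$, so $p\in\{7,\infty\}$. At $x=0$, the variation defining $k$ solves

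$$\ddot\eta=(ut^2+O(u^2))\,\eta+1,\qquad \eta(h)=\dot\eta(h)=0.$$

Thus $k_2=\dot\eta(0)=-h-uh^5/60+O(u^2)$. At the origin we obtain $a(s,t)=-(s-t)^4/60$ and $L=\partial_t^3$. This violates Step 1 of Lemma 5, so $p=7$. ∎

## 4. Example: fully actuated mechanical systems

Consider $M(q)\ddot q+H(q,\dot q)=u$, with $M,H$ analytic and $M$ invertible. This is (2) with $d=2$, and

$$G=G_0(x)+G_1(x)v,\qquad G_1=-M^{-1}(DM[\dot q]+\partial_{\dot q}H).$$

Since $G$ is affine in $v$, Assumption 1 fails. The relevant quantity is instead

$$\begin{aligned}S(q)(\eta,\zeta)&=\partial_{\dot q}G_1[\zeta]\eta-\partial_{\dot q}G_1[\eta]\zeta\\&=M^{-1}\big(DM[\eta]\zeta-DM[\zeta]\eta\big).\end{aligned}$$

**Theorem 4.**

*(i) If $S\equiv0$, then $E_\ell\le C^\ell h^{2\ell-2}$.*

*(ii) If $S\not\equiv0$, then $E_2\asymp h$.*

*(iii) If $m=2$ and $S$ vanishes nowhere on $\mathcal X$, then $E_\ell\asymp h^{2\ell-3}$.*

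**Proof.** Take an infinitesimal variation along $\mathcal M$ with scaled first block $\eta$. The first row of (3) gives

$$\Theta\eta=\frac h2\int_0^1\tau(1-\tau)\,\delta G(h\tau)\,d\tau.$$

Here $\delta q=O(h^2)$ and $\delta\dot q=-h(1-\tau)\eta+O(h^2)$. Also $\delta\ddot q=\eta+O(h)$, and its term of order $h$ is independent of $v$ because $\partial_vG=G_1(x)$. Thus $\delta G=G_1\eta+O(h)$, and the part of order $h$ that depends on $v$ is

$$h\big(\tau\,\partial_{\dot q}G_1[v]\eta-(1-\tau)\,\partial_{\dot q}G_1[\eta]v\big).$$

Integration yields

$$\Theta_1=\tfrac1{12}G_1,\qquad \Theta_2\eta=\tfrac1{24}S(\eta,v)+\text{terms independent of }v.\tag{14}$$

*Upper bounds.* If $S\equiv0$, the Poincaré lemma gives $\psi_1$ with $12\,\partial_{\dot q}\psi_1=G_1$. Then $\mu=O(h^2)$, and Lemma 4 proves (i). The upper bound in (ii) is Theorem 1.

For (iii), write $S(\eta,\zeta)=b_1(q)\det(\eta,\zeta)$. Choose a smooth $b_2(q)$ with $\det(b_1,b_2)=1$, and write $\dot q=\theta_1b_1+\theta_2b_2$. For fixed $q$, the form $G_1d\dot q+b_1\theta_1d\theta_2$ is closed. Let $12\psi_1$ be a primitive. In the frame $(b_1,b_2)$, the coefficient of $h$ in $\mu$ then has only a $(1,2)$ entry.

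By (14), the $(2,1)$ entry of the coefficient of $h^2$ is independent of $v$. We remove it with $\psi_2$ parallel to $b_2$, extending that entry smoothly and integrating in $\theta_1$. Hence

$$\mu=\begin{bmatrix}O(h^2)&O(h)\\O(h^3)&O(h^2)\end{bmatrix}.$$

In the norm $|\eta^1|+|\eta^2|/h$ on frame coordinates, this matrix has norm $O(h^2)$. Matrices $I+O(h)$, including changes of frame over one step, have norm $O(1)$. The initial vector $e_1(0)$ has norm $O(1/h)$. Lemma 4 and (6) give $E_\ell\le C^\ell h^{2(\ell-1)-1}$.

*Lower bounds.* Fix an admissible output and an interior point $(x^*,v^0)$ with $S(q^*)(\eta,\zeta)\ne0$. Let $\delta=c_0^\ell$, and fix a small $\varrho>0$. Move $\xi_1$ around the parallelogram with sides $\varrho h\eta$ and $\varrho h\zeta$. Use at most $C/(h\delta)$ moves of length at most $h^2\delta$, each along $\mathcal M(x,v^0)$, where $x$ is the current state.

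Along this loop, $d\xi_2=(hG_1/12+O(h^2))\,d\xi_1$. Hence $\xi_2$ changes by $O(h^2)$, while

$$q=q^*+O(h),\qquad \dot q=\dot q^*-(\xi_1-\xi_1^*)/h+O(h).$$

By Stokes' theorem, the final scaled displacement is $(0,g)$, where

$$g=\pm\tfrac1{12}\varrho^2S(q^*)(\eta,\zeta)+O(h).$$

Write $x^*=F(x^-,v^0)$. The endpoint is within scaled distance $Ch$ of $F(x^-,v^0+g)$. By (A1) and (A2), the output has changed by at least $ch^2$. Consequently, one of the moves, say from $x$ to $\hat x$, satisfies

$$ch^3\delta\le|\lambda(x)-\lambda(\hat x)|\le Ch^2\delta,\qquad F(\hat x,\hat v)=F(x,v^0).$$

Write $\hat x=F(\hat x^-,v^0)$. As in Lemma 2, there is $x'=F(\hat x^-,v^0+g')$ with $\lambda(x')=\lambda(x)$. Conditions (A1) and (A2) give $ch\delta\le|g'|\le C\delta$.

The scaled difference of $\hat x$ and $x'$ is $(0,g')+O(h|g'|)$. A matched step for this pair, with input $\hat v$ at $\hat x$, therefore gives $|e_1^+|\ge|g'|/2$. We have obtained trajectories from $x$ and $x'$ with equal outputs at times $0,1$ and

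$$ch\delta\le|e(1)|\le C\delta.$$

Lemma 2(ii) proves (ii). In case (iii), Lemma 3 applies with $p=2$ by (14). After $\ell-2$ further steps, $|e(\ell-1)|\ge ch\delta(ch^2)^{\ell-2}$, and Lemma 2(ii) applies again. ∎

For a rigid serial arm in joint coordinates, $M$ is symmetric and $M_{ij}$ does not depend on $q_k$ for $k\le\min(i,j)$. If $S\equiv0$, then $\partial_kM_{ij}$ is symmetric in all three indices, and hence zero. Thus (ii) covers every serial arm with nonconstant inertia matrix.

For the double pendulum (Spong et al., 2020),

$$M=\begin{bmatrix}c_1+2c_2\cos q_2&c_3+c_2\cos q_2\\c_3+c_2\cos q_2&c_3\end{bmatrix},\qquad b_1=c_2\sin q_2\;M^{-1}\begin{bmatrix}2\\1\end{bmatrix},$$

with $c_2>0$. Part (iii) applies on every box where $\sin q_2\ne0$. This includes a neighborhood of the set point with $q_2=\pi/3$ used by Alsalti et al. (2023a). There, the plant-independent output $q+\frac h2\dot q$ has relative error $O(h^{\ell-1})$, which is the optimal order at $\ell=2$. A plant-dependent output attains the optimal order $h^{2\ell-3}$ at every lag.

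## 5. Conclusions

For analytic plants with equal relative degrees, admissible outputs and fast sampling, we determined the optimal order of the normal form (1) at every lag in three cases: generic plants, planar single-input plants of finite index, and mechanical systems with two degrees of freedom and $S\ne0$. For single-input plants of any dimension, an index above $2n+3$ forces exact linearizability. The error that basis functions cannot remove can always be reduced geometrically by increasing the lag, with an output that needs no model.

These results concern the prediction model. Its residual depends on more than the current input and output window, and we have not extended the closed-loop theorem of Alsalti et al. (2023a) to that situation. Unequal relative degrees, measurement noise, and the optimal exponents for nongeneric plants of higher dimension remain open.
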